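\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimality of the subgradient method with feasible inexact projections among all feasible methods, up to the interior point threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether some way of accessing the constraint set serves a feasible method better than an inexact projection. A convex $G$-Lipschitz function is minimized over a convex set $C\subset\R^n$ lying between concentric balls of radii $R/n$ and $R$. The method evaluates the function only at points of $C$, and it learns about $C$ through $N$ calls to a procedure of its own design. The number of bits in each answer and the number of evaluations are bounded by budgets between $n^5$ and $2^{n^\kappa}$. For each fixed $\alpha\in(0,1/2)$, a suitable $\kappa>0$ and $n\to\infty$, we prove that the minimax error of randomized methods is $(1+o(1))GR/\sqrt{N+1}$ whenever $N\le n^{1/2-\alpha}$. This value is attained by the subgradient method with feasible inexact projections. The exponent $1/2$ is sharp, since for $N\ge n^{1/2+\alpha}$ an interior point scheme has error at most $GR\exp(-n^{\alpha/2})$.
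\end{abstract}

\section{Introduction}
The projected subgradient method is the basic tool for minimizing a nondifferentiable convex function $f$ over a closed convex set $C\subset\R^n$; see \cite{Shor}. If $f$ is $G$-Lipschitz and $C$ lies within distance $R$ of the starting point, its error after $N$ projections is at most $GR/\sqrt{N+1}$. In high dimension, no method does better with the same number of subgradients \cite{DT,NY}. In many problems, however, the expensive operation is the projection. For this reason Aguiar, Ferreira and Prudente \cite{AFP} introduced the {\it Subgradient-InexP method}, in which the projection is replaced by any procedure that returns a feasible point satisfying a relative error test. Their method is {\it feasible}: it never evaluates $f$ outside $C$, which is indispensable when $f$ is unavailable there. They mention Frank--Wolfe, active set and interior point procedures as candidates. Such procedures learn much more about $C$ than the one point that they return. It is therefore natural to ask whether a richer procedure, together with a cleverer method, could do with fewer calls.

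Our goal is to answer this question for all procedures at once. We let the procedure know $C$ completely and compute without limits. It may return many projections, vertices or cuts, the derivatives of a barrier, an inner approximation of $C$, or anything else that fits in $B$ bits. The method may be randomized, may send the procedure all that it knows about $f$, and may evaluate $f$ adaptively at $Q$ feasible points. Let $\mathcal E(N,B,Q)$ be the smallest worst-case expected error after $N$ calls, over sets with $\Ball(0,R/n)\subset C\subset\Ball(0,R)$. Our main result, Theorem~\ref{th:main}, states that for each $\alpha\in(0,1/2)$ there is $\kappa>0$ such that, for large $n$ and $n^5\le B,Q\le 2^{n^\kappa}$,
\begin{align*}
\mathcal E(N,B,Q)&=(1+o(1))\frac{GR}{\sqrt{N+1}} &&\text{if } N\le n^{1/2-\alpha},\\
\mathcal E(N,B,Q)&\le GR\exp(-n^{\alpha/2}) &&\text{if } N\ge n^{1/2+\alpha}.
\end{align*}
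The first value is attained by the Subgradient-InexP method, which uses one subgradient and one inexact projection per iteration. Thus, in that range, subexponentially more information about both $f$ and $C$ does not improve even the leading constant. Nor does it help to know the optimal value, as Polyak's stepsize requires. The second bound is attained by an interior point scheme. Consequently, for inverse polynomial relative accuracy, the better of these two methods uses the optimal number of calls up to a factor $n^{o(1)}$; see Corollary~\ref{cor:calls}.

We now place these results in the literature. The new part is the lower bound. The two upper bounds are finite precision versions of known arguments, from \cite{AFP} and from the proximal path-following method of \cite{TKC}. The lower bounds that we know on the number of accesses to a general constraint set each concern one prescribed oracle. Examples are linear minimization \cite{Lan}, weak proximal oracles \cite{Garber}, and linear minimization in online learning \cite{Aggarwal,Sinha,Weibel}, where feasibility of the iterates is also exploited. Thekumparampil, Jain, Netrapalli and Oh \cite{TJNO} obtain error $O(GR/N)$ from $N$ exact projections by evaluating $f$ outside $C$. Our theorem shows that, below the threshold, no procedure within the above budgets can make up for those infeasible evaluations. In distributed optimization, Arjevani and Shamir \cite{AS} prove lower bounds for many rounds under a structural assumption, and for one round without it. Bounds for arbitrary protocols for linear programming in fixed dimension appear in \cite{AKZ}. The statement closest to ours is due to Bubeck, Jiang, Lee, Li and Sidford \cite{BJLLS}, who improved on \cite{Nem} and showed that the subgradient method is optimal among parallel methods up to depth about $\sqrt n$. Their bound concerns rounds of simultaneous evaluations over a known set. It does not apply here, because between two calls our methods have enough adaptive evaluations to minimize $f$ accurately over any known convex subset of $C$.

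The proof uses a maximum of $N+1$ hidden pieces, as in \cite{Nem,NY}. The set $C$ is a product of small cones, and a feasible point can get past a piece only if it exhibits a secret key attached to that piece. A short answer contains few keys, a principle also used in the one-round bound of \cite{AS}. The difficulty is to keep the later pieces hidden in dimension $N^{2+o(1)}$. Following an idea of \cite{BJLLS}, we shield them with a convex wall, but our wall is of a different kind. It is a nested average of largest values, that is, an iterated risk measure in the sense of \cite{RS}. Its height and its Lipschitz constant are controlled by a multiscale code. The code is built from polynomials of low degree, as in \cite{KS}, and plays a role similar to that of a tree code \cite{Schulman}.

The paper is arranged as follows. Section~\ref{sec:not} fixes the notation and recalls the results that we use. Section~\ref{sec:schemes} defines feasible schemes and presents the two that attain the upper bounds. Section~\ref{sec:analysis} contains the lower bound, the analysis of the two schemes and the main theorem. Section~\ref{sec:concl} closes with some open questions.

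\section{Notation and definitions}\label{sec:not}
Throughout the paper $n\ge2$, $\|\cdot\|$ is the Euclidean norm, and $\Ball(x,\rho)$ is the closed ball with center $x$ and radius $\rho$. We consider the problem
\begin{equation}\label{eq:P}
f^*:=\min\{f(x):~x\in C\}.
\end{equation}
Given $G>0$ and $0<r\le R$, we denote by $\mathcal F(n,G,R,r)$ the class of pairs $(f,C)$ such that $f:\R^n\to\R$ is convex and $G$-Lipschitz, $C$ is closed and convex, and
$$\Ball(0,r)\subset C\subset\Ball(0,R).$$
The inner ball guarantees that feasible points can be written with finitely many bits. The next definition is the special case of \cite[Definition~2]{AFP} that we need.

\begin{definition}\label{def:proj}
Let $\gamma\ge0$, $u\in C$ and $v\in\R^n$. The set of {\it feasible inexact projections} of $v$ onto $C$ relative to $u$ is
$$\mathcal P^\gamma_C(u,v):=\left\{w\in C:~\ip{v-w}{z-w}\le\gamma\|v-u\|^2,\quad\forall~z\in C\right\}.$$
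\end{definition}

The following proposition is used only for the interior point scheme. The universal barrier of \cite{NN} is $n$-self-concordant by \cite{LY}, and the listed properties of self-concordant barriers are proved in \cite[Sections~4.1 and~4.2]{Nes}.

\begin{proposition}\label{pr:barrier}
Let $C\subset\R^n$ be compact and convex with nonempty interior. There is a function $\Phi$ on $\operatorname{int}C$, with positive definite Hessian and tending to $+\infty$ at the boundary, with the following properties. Put $\|w\|_x:=\ip{\nabla^2\Phi(x)w}{w}^{1/2}$, and let $x,y\in\operatorname{int}C$, $z\in C$, $w\in\R^n$ and $d:=\|y-x\|_x$.
\begin{itemize}
\item[(i)] If $\|w\|_x<1$, then $x+w\in\operatorname{int}C$. If $d<1$, then $\|w\|_y\le\|w\|_x/(1-d)$.
\item[(ii)] $\ip{\nabla\Phi(y)-\nabla\Phi(x)}{y-x}\ge d^2/(1+d)$.
\item[(iii)] The number $\Phi(y)-\Phi(x)-\ip{\nabla\Phi(x)}{y-x}$ is at least $d-\ln(1+d)$. If $d<1$, it is at most $-d-\ln(1-d)$.
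\item[(iv)] $|\ip{\nabla\Phi(x)}{w}|\le\sqrt n\,\|w\|_x$ and $\ip{\nabla\Phi(x)}{z-x}\le n$.
\item[(v)] If $x$ is the minimizer of $\Phi$, then $\|z-x\|_x\le n+2\sqrt n$.
\end{itemize}
\end{proposition}

We also use the standard guarantee for the ellipsoid method \cite{NY}. If a convex function varies by at most $V$ on a given ball of $\R^n$ and $0<\epsilon\le V/2$, then an $\epsilon$-minimizer over the ball is found with $O(n^2\log(V/\epsilon))$ values and subgradients, all taken at points of the ball.

\section{Feasible schemes}\label{sec:schemes}
We first make precise what is meant by a method that accesses $C$ through an arbitrary procedure.

\begin{definition}\label{def:scheme}
Let $N,B,Q$ be positive integers. A {\it scheme with budget $(N,B,Q)$} consists of a {\it method} and a {\it procedure}. Both know $n,G,R,r$ and share a random seed, and the procedure also knows $C$. A run on $(f,C)$ has phases $0,1,\ldots,N$.
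\begin{itemize}
\item[(a)] In each phase the method makes {\it evaluations}, one after another. It chooses $x\in\R^n$ and receives $f(x)$ and $\partial f(x)$. There are at most $Q$ evaluations in the whole run.
\item[(b)] Between phases $i-1$ and $i$ the method makes its $i$-th {\it call}. It sends a request of any size, and the procedure returns an answer in $\{0,1\}^B$. The answer is a function of $C$, the seed and the requests made so far.
\item[(c)] At the end of phase $N$ the method outputs a point $\hat x$.
\end{itemize}
Each decision of the method is a function of the seed and of what it has received. These functions are defined on all histories, respect the budget on all of them, and are measurable. The scheme is {\it feasible} if, for every pair in $\mathcal F(n,G,R,r)$, the evaluated points and $\hat x$ belong to $C$ almost surely. The {\it minimax error} is
$$\mathcal E(N,B,Q):=\inf\ \sup_{(f,C)\in\mathcal F(n,G,R,r)}\E\,[f(\hat x)-f^*],$$
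where the infimum is over feasible schemes with budget $(N,B,Q)$.
\end{definition}

\begin{remark}
One call may contain an inner loop of any length, such as a complete run of the Frank--Wolfe procedure of \cite{AFP}. Hence $N$ counts how often the computation passes from $f$ to $C$. Some bound on $B$ is needed, since otherwise a single answer could list the vertices of a fine inner approximation of $C$. Giving the method the whole subdifferential only strengthens the lower bound. The two schemes below use one arbitrary subgradient per evaluation.
\end{remark}

The first scheme is the Subgradient-InexP method of \cite{AFP}, with exact subgradients and steps of constant length. It depends on a forcing parameter $\gamma\in(0,1]$.

\medskip
\begin{algorithm}[H]
\begin{description}
\item[Step 0.] Set $x_0=0$, $\rho=R/\sqrt{N+1}$ and $k=0$.
\item[Step 1.] Evaluate $f(x_k)$ and $s_k\in\partial f(x_k)$. If $s_k=0$ or $k=N$, output the best of $x_0,\ldots,x_k$ and {\bf stop}.
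\item[Step 2.] Set $v_k=x_k-\rho s_k/\|s_k\|$ and call the procedure to obtain $x_{k+1}\in\mathcal P_C^\gamma(x_k,v_k)$.
\item[Step 3.] Increase $k$ by one and return to {\bf Step 1}.
\end{description}
\caption{Subgradient-InexP scheme}\label{alg:sub}
\end{algorithm}
\medskip

The second scheme follows a central path. Its procedure uses the barrier $\Phi$ of Proposition~\ref{pr:barrier}, and its parameters are
\begin{equation}\label{eq:ippar}
\omega:=10^{-3},\qquad \zeta:=\frac{\omega^3 r}{2^NnR},\qquad \tau_k:=\frac{\omega}{4GR}\left(1+\frac{\omega}{4\sqrt n}\right)^{k-1}.
\end{equation}

\begin{algorithm}[H]
\begin{description}
\item[Step 0.] The procedure sets $y_1=\arg\min\Phi$. Set $k=1$.
\item[Step 1.] The procedure forms $H_k=\nabla^2\Phi(y_k)$, $A_k(w)=y_k+H_k^{-1/2}w$ and $q_k=H_k^{-1/2}\nabla\Phi(y_k)$. It returns a rounded affine map $\tilde A_k$ and a rounded vector $\tilde q_k$ such that $\|\tilde q_k-q_k\|\le\zeta$ and $\|\tilde A_k(w)-A_k(w)\|\le\zeta R$ for $\|w\|\le1$.
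\item[Step 2.] Using the ellipsoid method, the method finds an $\omega^3$-minimizer $w_k$ over $\Ball(0,\omega)$ of
$$m_k(w):=\tau_kf(\tilde A_k(w))+\ip{\tilde q_k}{w}+\tfrac12\|w\|^2.$$
\item[Step 3.] If $k=N$, output $\hat x=\tilde A_N(w_N)$ and {\bf stop}. Otherwise, send $w_k$ to the procedure, which sets $y_{k+1}=A_k(w_k)$. Increase $k$ by one and return to {\bf Step 1}.
\end{description}
\caption{Interior point scheme}\label{alg:ip}
\end{algorithm}

\section{Analysis of feasible schemes}\label{sec:analysis}
We begin by stating the lower bound in nonasymptotic form. It is proved in Sections~\ref{sec:wall}--\ref{sec:proof}.

\begin{theorem}\label{th:lower}
Let $N,B,Q\ge1$ and $h\ge2$ be integers, let $\delta\in(0,1)$, and put
$$\ell:=\left\lceil\log_2\frac{(N+1)^4(B+Q+n)}{\delta}\right\rceil.$$
Assume that $r\le R/n$ and
\begin{equation}\label{eq:dim}
n\ge 8100\,\delta^{-2}\,(2\ell^2)^{h+1}\,(N+1)^{2+1/h}.
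\end{equation}
Then, for every scheme with budget $(N,B,Q)$, there is $(f,C)\in\mathcal F(n,G,R,r)$ on which the following holds with probability at least $1-\delta$: either an evaluated point or the output lies outside $C$, or
$$f(\hat x)-f^*\ge(1-\delta)\frac{GR}{\sqrt{N+1}}.$$
This remains true if the method is told $f^*$. In particular, $\mathcal E(N,B,Q)\ge(1-\delta)^2GR/\sqrt{N+1}$.
\end{theorem}

{\it Until the end of Section~\ref{sec:proof}, the hypotheses of Theorem~\ref{th:lower} are in force.} Put $K:=N+1$. By Bertrand's postulate, there is a prime $b$ with $K^{1/h}\le b\le2K^{1/h}$. Let $\mathcal A$ be the set of formal polynomials of degree at most $\ell$ over the field $\mathbb F_b$, and define
\begin{equation}\label{eq:par}
M:=|\mathcal A|=b^{\ell+1},\qquad L:=b\,\ell^h,\qquad \eta:=\frac{\delta}{30L},\qquad p:=\lceil4\eta^{-2}\ln M\rceil.
\end{equation}
Note that $\ell\ge4$ and
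\begin{equation}\label{eq:M}
M\ge2^\ell\ge K^4(B+Q+n)/\delta.
\end{equation}

\subsection{A multiscale code and its wall function}\label{sec:wall}
The elements of $I:=\{0,\ldots,N\}\times\mathbb F_b^{h-1}$ are called {\it cells}, and the first component of a cell is its {\it level}. For integers $t\ge0$ and $j\ge1$, let $t[j]:=b^j\lfloor t/b^j\rfloor$, and let $d_j(t):=\lfloor t/b^{j-1}\rfloor\bmod b$ be the $j$-th digit of $t$ in base $b$. A sequence of polynomials $a=(a_0,\ldots,a_N)\in\mathcal A^K$ selects one cell in each level $t$, namely
$$c_t(a):=\Big(t;\ a_{t[1]}(d_1(t)),\ \ldots,\ a_{t[h-1]}(d_{h-1}(t))\Big).$$
This cell depends only on $a_0,\ldots,a_t$. The next lemma says that two sequences that keep differing select few common cells.

\begin{lemma}\label{le:code}
Let $a,a'\in\mathcal A^K$ and $0\le t\le N$. If $a_s\ne a'_s$ for all $s>t$, then $c_s(a)=c_s(a')$ for at most $L-1$ indices $s\ge t$.
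\end{lemma}

\begin{proof}
Call $s$ a coincidence if $s\le N$ and $c_s(a)=c_s(a')$. Call $\{mb^j,\ldots,(m+1)b^j-1\}$, with $m$ an integer, a block of order $j$. We claim that a block of order $j\le h-1$ whose elements all exceed $t$ contains at most $\ell^j$ coincidences. This is clear for $j=0$. Let $j\ge1$, and let $s_0$ be the first element of the block. We may assume that $s_0\le N$. Every $s$ in the block has $s[j]=s_0$, and the block splits into $b$ blocks of order $j-1$ according to the value of $d_j(s)$. If $s$ is a coincidence, then $d_j(s)$ is a root of the nonzero polynomial $a_{s_0}-a'_{s_0}$. Hence at most $\ell$ of the smaller blocks contain a coincidence, and the claim follows by induction.

Now classify each $s\in\{t+1,\ldots,b^h-1\}$ by the most significant position in which its digits differ from those of $t$, and by its digit in that position. This partitions the set into at most $b-1$ blocks of each order $0,\ldots,h-1$. Since $N\le b^h-1$, the number of coincidences $s\ge t$ is at most
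$$1+(b-1)\sum_{j=0}^{h-1}\ell^j\le1+(b-1)(\ell^h-1)\le L-1.$$
\end{proof}

For $a\in\mathcal A^K$, let $\chi(a)\in\{0,1\}^I$ be the indicator vector of the cells $c_0(a),\ldots,c_N(a)$. We define the {\it wall functions} $V_t^a:\R^I\to\R$ by backward recursion. The function $V_t^a$ depends only on $a_0,\ldots,a_t$, so we also allow such a prefix as superscript. Put $V_N^a(\xi):=\xi_{c_N(a)}$ and, for $t<N$,
\begin{equation}\label{eq:wall}
V_t^a(\xi):=\xi_{c_t(a)}+\max\left\{\frac1{K^2}\sum_{\pi\in\mathcal S}V_{t+1}^{(a_0,\ldots,a_t,\pi)}(\xi):~\mathcal S\subset\mathcal A,\ |\mathcal S|=K^2\right\}.
\end{equation}
Such sets $\mathcal S$ exist by \eqref{eq:M}.

\begin{lemma}\label{le:wall}
For $a\in\mathcal A^K$ and $0\le t\le N$, the following statements hold.
\begin{itemize}
\item[(i)] The function $V_t^a$ is convex and $\sqrt L$-Lipschitz, and $V_t^a(\chi(a))\le L$.
\item[(ii)] Let $t<N$, and fix $\xi\in\R^I$ and $a_0,\ldots,a_t$. Then the inequality
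\begin{equation}\label{eq:drop}
V_{t+1}^a(\xi)\le V_t^a(\xi)-\xi_{c_t(a)}
\end{equation}
fails for fewer than $K^2$ values of $a_{t+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
If \eqref{eq:drop} failed for $K^2$ values, the average over these values would exceed the maximum in \eqref{eq:wall}. This proves (ii).

To prove (i), call the law $\mu$ of a random sequence $a'\in\mathcal A^K$ admissible if $a'_s=a_s$ for $s\le t$ and, for each $s>t$, the conditional law of $a'_s$ given its predecessors is uniform on a set of $K^2$ elements. This set may depend on the predecessors. Let $w_\mu\in\R^I$ be the expectation under $\mu$ of the indicator vector of the cells $c_t(a'),\ldots,c_N(a')$. In \eqref{eq:wall}, the sets $\mathcal S$ attached to different prefixes are chosen independently of each other. Hence backward induction gives
$$V_t^a(\xi)=\max\{\ip{w_\mu}{\xi}:~\mu\text{ admissible}\},$$
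and $V_t^a$ is convex.

Fix an admissible $\mu$ and any $a''\in\mathcal A^K$. The number $\ip{w_\mu}{\chi(a'')}$ is the expected number of $s\ge t$ with $c_s(a')=c_s(a'')$. The probability that $a'_s=a''_s$ for some $s>t$ is at most $K/K^2$, and in that case we bound the count by $K$. Otherwise Lemma~\ref{le:code} applies. Therefore,
\begin{equation}\label{eq:wchi}
\ip{w_\mu}{\chi(a'')}\le(L-1)+1=L.
\end{equation}
Taking $a''=a$ gives $V_t^a(\chi(a))\le L$. Next, average \eqref{eq:wchi} over $a''$ with law $\mu$. The vector $w_\mu$ vanishes on the levels below $t$ and equals the mean of $\chi(a'')$ on the others. Thus $\|w_\mu\|^2\le L$, which gives the Lipschitz bound.
\end{proof}

\subsection{The hard problems}\label{sec:hard}
Fix unit vectors $e_\pi\in\R^p$, $\pi\in\mathcal A$, such that
\begin{equation}\label{eq:coh}
|\ip{e_\pi}{e_{\pi'}}|\le\eta,\qquad\forall~\pi\ne\pi'.
\end{equation}
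To see that they exist, draw them independently and uniformly from $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality, a given pair violates \eqref{eq:coh} with probability at most $2e^{-p\eta^2/2}\le2/M^2$, and there are fewer than $M^2/2$ pairs.

Given a map $\sigma:\mathcal A\to\mathcal A$, we regard $\sigma(\pi)$ as the key of $\pi$. Let $D_\sigma\subset\R^{2p}$ be the convex hull of the ball $\Ball(0,\eta)$ and the points $(e_\pi,e_{\sigma(\pi)})$, $\pi\in\mathcal A$. Define the closed convex cone
$$\mathcal K_\sigma:=\{(\xi,u,v)\in\R\times\R^p\times\R^p:~\xi\ge0,\ (u,v)\in\xi D_\sigma\}.$$
For $\xi\in\R$ and $v\in\R^p$, define the list $\Lambda(\xi,v):=\{\pi\in\mathcal A:~\ip{e_\pi}{v}>2\eta\xi\}$. It can be computed without knowing $\sigma$.

\begin{lemma}\label{le:cone}
Let $(\xi,u,v)\in\mathcal K_\sigma$ and $\pi\in\mathcal A$. Then $\ip{e_\pi}{u}\ge-\eta\xi$ and $|\Lambda(\xi,v)|\le1/\eta$. Moreover, if $\ip{e_\pi}{u}>4\eta\xi$, then $\sigma(\pi)\in\Lambda(\xi,v)$.
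\end{lemma}

\begin{proof}
If $\xi=0$, then $u=v=0$ and the statements are trivial. By homogeneity, assume that $\xi=1$. Write $(u,v)$ as a convex combination of a point of $\Ball(0,\eta)$ and of the points $(e_\pi,e_{\sigma(\pi)})$, the latter with weights $\lambda_\pi$. Let $\lambda'_\pi$ be the total weight of the preimages of $\pi$ under $\sigma$. By \eqref{eq:coh},
$$|\ip{e_\pi}{u}-\lambda_\pi|\le\eta,\qquad|\ip{e_\pi}{v}-\lambda'_\pi|\le\eta,\qquad\forall~\pi\in\mathcal A.$$
The first statement follows. Each $\pi\in\Lambda(1,v)$ has $\lambda'_\pi>\eta$, and these weights sum to at most one, which gives the second. Finally, $\ip{e_\pi}{u}>4\eta$ implies $\lambda'_{\sigma(\pi)}\ge\lambda_\pi>3\eta$, and hence $\ip{e_{\sigma(\pi)}}{v}>2\eta$.
\end{proof}

We place one copy of $\mathcal K_\sigma$ in each cell. Let us check that there is room. We have $\ln b\le\ln(2K)\le\ell/2$, so that $\ln M\le\ell^2$. Also $2p+1\le9\eta^{-2}\ln M$. Hence \eqref{eq:par} and \eqref{eq:dim} give
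\begin{equation}\label{eq:room}
|I|(2p+1)\le Kb^{h-1}\cdot8100\,\delta^{-2}b^2\ell^{2h+2}\le8100\,\delta^{-2}(2\ell^2)^{h+1}K^{2+1/h}\le n.
\end{equation}
Group the first $|I|(2p+1)$ coordinates of $x\in\R^n$ into triples $(z_c,u_c,y_c)\in\R\times\R^p\times\R^p$, $c\in I$, and put
$$\xi_c:=\bar\xi+z_c/\sqrt\eta,\qquad v_c:=y_c/\sqrt\eta,\qquad\text{where }\ \bar\xi:=\sqrt{K/|I|}\le1.$$
From now on, $\xi=(\xi_c)_{c\in I}$, $u_c$ and $v_c$ denote these affine functions of $x$. Theorem~\ref{th:lower} is invariant under rescaling of the variables and of the objective. Thus we may assume that
\begin{equation}\label{eq:GR}
G=\sqrt{1+36\eta L},\qquad R=\sqrt{(1+3\eta)K}.
\end{equation}
The constraint set depends only on $\sigma$:
$$C_\sigma:=\{x\in\Ball(0,R):~(\xi_c,u_c,v_c)\in\mathcal K_\sigma,\quad\forall~c\in I\}.$$
The objective depends only on $a\in\mathcal A^K$. Writing $c_t$ for $c_t(a)$, we define
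\begin{align}
g^a_t(x)&:=-\ip{e_{a_t}}{u_{c_t}}-\eta\,\xi_{c_t}+5\eta V_t^a(\xi)-\frac{t\eta}{K},&& t=0,\ldots,N,\label{eq:piece}\\
f_i^a(x)&:=\max\{5\eta L-1,\ g^a_0(x),\ldots,g^a_i(x)\},&& i=0,\ldots,N,\notag
\end{align}
and $f^a:=f_N^a$. Note that $f_i^a$ depends only on $a_0,\ldots,a_i$.

\begin{lemma}\label{le:class}
For all $a$ and $\sigma$, the pair $(f^a,C_\sigma)$ belongs to $\mathcal F(n,G,R,r)$, and its optimal value is $5\eta L-1$.
\end{lemma}

\begin{proof}
The first term of \eqref{eq:piece} is $1$-Lipschitz in the variables $u_c$. By Lemma~\ref{le:wall}(i), the remaining terms form a convex function of the variables $z_c$ with Lipschitz constant at most $(\eta+5\eta\sqrt L)/\sqrt\eta\le6\sqrt{\eta L}$. Hence $f^a$ is convex and $G$-Lipschitz.

Let $r_0:=\eta^{3/2}\bar\xi/2$, which is less than $R$. If $\|x\|\le r_0$, then $\xi_c\ge\bar\xi/2$ and $\|(u_c,v_c)\|\le\eta\bar\xi/2\le\eta\xi_c$ for every cell $c$. Since $\Ball(0,\eta)\subset D_\sigma$, it follows that $\Ball(0,r_0)\subset C_\sigma$. Moreover, $R/r_0\le4\sqrt{|I|}\,\eta^{-3/2}\le|I|p\le n$, so that $r\le R/n\le r_0$.

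Finally, let $x^*$ be the point with $(\xi_c,u_c,v_c)=(1,e_{a_t},e_{\sigma(a_t)})$ for $c=c_t$, with $(\xi_c,u_c,v_c)=0$ for all other cells, and with the unused coordinates equal to zero. Then
$$\|x^*\|^2\le K+\eta K+\eta\big(K+|I|\bar\xi^2\big)=R^2,$$
and so $x^*\in C_\sigma$. At this point $\xi=\chi(a)$, and Lemma~\ref{le:wall}(i) gives $g_t^a(x^*)\le-1+5\eta L$ for all $t$. Thus $f^a(x^*)=5\eta L-1$, and by definition $f^a$ is never smaller.
\end{proof}

We say that $x\in\R^n$ {\it opens level $i$} if $\ip{e_{a_i}}{u_{c_i}}>4\eta\,\xi_{c_i}$. We say that $x$ is {\it $i$-regular} if \eqref{eq:drop} holds for $t=i,\ldots,N-1$. In particular, every point is $N$-regular.

\begin{lemma}\label{le:hide}
Let $x\in C_\sigma$ be an $i$-regular point that does not open level $i$. Then $f^a=f_i^a$ in a neighborhood of $x$. If $i=N$, then also $f^a(x)\ge-\eta$.
\end{lemma}

\begin{proof}
Since $x$ does not open level $i$, \eqref{eq:piece} gives
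\begin{equation}\label{eq:gi}
g_i^a(x)\ge5\eta\big(V_i^a(\xi)-\xi_{c_i}\big)-i\eta/K.
\end{equation}
For $i=N$ the right side equals $-N\eta/K$, which proves the last statement. Now let $t>i$. Since $\xi\ge0$, regularity implies $V_t^a(\xi)\le V_{i+1}^a(\xi)\le V_i^a(\xi)-\xi_{c_i}$. By Lemma~\ref{le:cone}, the first two terms of $g_t^a(x)$ have a nonpositive sum. Therefore, by \eqref{eq:gi},
$$g_t^a(x)\le5\eta\big(V_i^a(\xi)-\xi_{c_i}\big)-t\eta/K<g_i^a(x).$$
By continuity, these strict inequalities persist near $x$.
\end{proof}

\subsection{Proof of the lower bound}\label{sec:proof}
We now show that a scheme gains at most one level per call.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Fix the seed, so that the scheme is deterministic. Draw $a_0,\ldots,a_N$ and the values $\sigma(\pi)$, $\pi\in\mathcal A$, independently and uniformly from $\mathcal A$. Besides the true run on $(f^a,C_\sigma)$, consider an {\it auxiliary run}. In it the procedure still holds $C_\sigma$, but the evaluations of phase $i$ are answered with $f_i^a$ instead of $f^a$.

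Let $X_i$ be the ordered list of points evaluated in phase $i$ of the auxiliary run, with the output appended to $X_N$. Each list has at most $Q+1$ points. Let $T_i\in\{0,1\}^{iB}$ consist of the first $i$ answers in that run. Since $f_j^a$ depends only on $a_0,\ldots,a_j$, we have the following two facts:
\begin{equation}\label{eq:dep}
T_i\text{ is a function of }(\sigma,a_0,\ldots,a_{i-1}),\qquad X_i\text{ is a function of }(T_i,a_0,\ldots,a_i).
\end{equation}
We bound the probabilities of two kinds of events.

Let $U_i$ be the event that some point of $X_i$ is not $i$-regular. For $i\le t<N$, the list $X_i$ is determined by $(\sigma,a_0,\ldots,a_t)$, and $a_{t+1}$ is uniform and independent of these variables. Lemma~\ref{le:wall}(ii) and a union bound over $t$ and over the points give
\begin{equation}\label{eq:U}
\Prob(U_i)\le(Q+1)NK^2/M.
\end{equation}

Let $O_i$ be the event that $X_i$ contains a point that opens level $i$, and that the first such point belongs to $C_\sigma$. Condition on $a_0,\ldots,a_{i-1}$. For $T\in\{0,1\}^{iB}$ and $\pi\in\mathcal A$, consider the list $X_i$ that the method produces when the answers are $T$ and $a_i=\pi$. Let $\Lambda_{T,\pi}$ be the set $\Lambda(\xi_{c_i},v_{c_i})$ computed at the first point of this list that opens level $i$. If there is no such point, or if that set has more than $1/\eta$ elements, put $\Lambda_{T,\pi}:=\varnothing$. The sets $\Lambda_{T,\pi}$ do not depend on $\sigma$. Let
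$$Z_T:=|\{\pi\in\mathcal A:~\sigma(\pi)\in\Lambda_{T,\pi}\}|.$$
By Lemma~\ref{le:cone}, the event $O_i$ implies $\sigma(a_i)\in\Lambda_{T_i,a_i}$. By \eqref{eq:dep}, $a_i$ is independent of $(\sigma,T_i)$. Hence the conditional probability of $O_i$ is at most $\E Z_{T_i}/M$. For fixed $T$, the variable $Z_T$ is a sum of $M$ independent indicators, each with mean at most $1/(\eta M)$. Thus $\E\,2^{Z_T}\le(1+1/(\eta M))^M\le e^{1/\eta}$, and Jensen's inequality yields
$$2^{\E Z_{T_i}}\le\E\,2^{Z_{T_i}}\le\sum_{T}\E\,2^{Z_T}\le2^{NB}e^{1/\eta}.$$
Taking logarithms and removing the conditioning, we obtain
\begin{equation}\label{eq:O}
\Prob(O_i)\le(NB+2/\eta)/M.
\end{equation}
By \eqref{eq:room}, $1+2/\eta\le2p+1\le n$. Hence \eqref{eq:U}, \eqref{eq:O} and \eqref{eq:M} show that the union of all the events $U_i$ and $O_i$ has probability at most $K^4(B+Q+n)/M\le\delta$.

Suppose that none of these events occurs, and that all evaluated points and the output of the true run belong to $C_\sigma$. We claim that the two runs coincide and that, for each $i$, no point of $X_i$ opens level $i$. Assume that this holds up to some moment. If the next action is a call, then the requests agree, and so do the answers. Otherwise, the next action produces the same point $x\in X_i$ in both runs, and $x\in C_\sigma$. If $x$ opened level $i$, it would be the first point of $X_i$ to do so, and $O_i$ would occur. Thus $x$ does not open level $i$, and it is $i$-regular because $U_i$ does not occur. By Lemma~\ref{le:hide}, $f^a$ and $f_i^a$ have the same value and the same subdifferential at $x$. This proves the claim by induction.

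In particular, $\hat x$ does not open level $N$. Lemmas~\ref{le:class} and~\ref{le:hide} give $f^a(\hat x)-f^*\ge1-5\eta L-\eta\ge1-6\eta L$. Using \eqref{eq:GR}, $\eta L=\delta/30$ and the inequality $(1+s)^{-1/2}\ge1-s/2$, we conclude that
$$\frac{\sqrt K}{GR}\,\big(f^a(\hat x)-f^*\big)\ge(1-6\eta L)(1-18\eta L)(1-3\eta/2)\ge1-26\eta L\ge1-\delta.$$

We have shown that, for every seed, the alternative in the theorem holds with probability at least $1-\delta$ over $(a,\sigma)$. Averaging over the seed, we find one pair $(a,\sigma)$ for which it holds with probability at least $1-\delta$ over the seed. All our problems have the same optimal value, so disclosing it changes nothing. Finally, a feasible scheme has nonnegative error almost surely, and the bound on $\mathcal E(N,B,Q)$ follows.
\end{proof}

\begin{remark}
The lower bound tolerates slight infeasibility. Assume \eqref{eq:dim} and $r\le R/(2n)$. Suppose that a scheme for $\mathcal F(n,G,R,r)$ keeps its points only within distance $\theta r$ of the constraint set, where $0<\theta\le1/2$. Given $(f,C)\in\mathcal F(n,G,R,2r)$, run it on $(f,(1-\theta)C)$. Since $(1-\theta)C+\Ball(0,\theta r)\subset C$, this is a feasible scheme for $\mathcal F(n,G,R,2r)$, and shrinking raises the optimal value by at most $\theta GR$. Hence the given scheme has worst-case expected error at least $(1-\delta)^2GR/\sqrt{N+1}-\theta GR$.
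\end{remark}

\subsection{Analysis of the Subgradient-InexP scheme}
The estimate below is the fundamental inequality of \cite{AFP} for steps of constant length. We add the observation that feasible inexact projections have short descriptions.

\begin{theorem}\label{th:sub}
Let $\gamma\in(0,1]$ and $(f,C)\in\mathcal F(n,G,R,r)$. For every choice of the inexact projections, the output of Algorithm~\ref{alg:sub} satisfies
$$f(\hat x)-f^*\le(1+\gamma)\frac{GR}{\sqrt{N+1}}.$$
The projections can be chosen so that Algorithm~\ref{alg:sub} is a feasible scheme with $Q=N+1$ and $B=n\lceil\log_2(13\sqrt n\,(N+1)R/(\gamma r))\rceil$.
\end{theorem}

\begin{proof}
Let $x^*$ solve \eqref{eq:P}. If some $s_k$ vanishes, the output is optimal. Otherwise, define $v_N$ by the formula in Step~2. Since $\|s_k\|\le G$, the subgradient inequality gives
$$\|v_k-x^*\|^2\le\|x_k-x^*\|^2+\rho^2-\frac{2\rho}{G}[f(x_k)-f^*],\qquad k=0,\ldots,N.$$
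For $k<N$, Definition~\ref{def:proj} gives
$$\|x_{k+1}-x^*\|^2\le\|v_k-x^*\|^2+2\ip{v_k-x_{k+1}}{x^*-x_{k+1}}\le\|v_k-x^*\|^2+2\gamma\rho^2.$$
Adding these inequalities and using $(N+1)\rho^2=R^2$, we obtain
$$\frac{2\rho(N+1)}{G}\,[f(\hat x)-f^*]\le R^2+(N+1)(1+2\gamma)\rho^2=2(1+\gamma)R^2,$$
which is the first statement.

For the second, let $\bar w$ be the exact projection of $v_k$ onto $C$, and put $\theta:=\gamma/(6(N+1))$. The ball $\Ball((1-\theta)\bar w,\theta r)$ lies in $C$ and contains a point $w$ of the lattice $(\theta r/\sqrt n)\mathbb Z^n$. We have $\|w-\bar w\|\le2\theta R$ and $\|v_k-\bar w\|\le\rho\le R$. Hence, for all $z\in C$,
$$\ip{v_k-w}{z-w}=\ip{v_k-\bar w}{z-\bar w}+\ip{v_k-\bar w}{\bar w-w}+\ip{\bar w-w}{z-w}\le6\theta R^2=\gamma\rho^2.$$
Thus $w\in\mathcal P_C^\gamma(x_k,v_k)$. Each coordinate of $w$ takes one of at most $2\sqrt nR/(\theta r)+1$ values, which gives the stated $B$.
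\end{proof}

\subsection{Analysis of the interior point scheme}
Next we adapt the path-following argument of \cite{NN,TKC} to rounded answers and feasible evaluations.

\begin{theorem}\label{th:ip}
Algorithm~\ref{alg:ip} is a feasible scheme for $\mathcal F(n,G,R,r)$ with
$$B=O\big(n^2(N+\log(nR/r))\big),\qquad Q=O\big(n^2N(N+\log n)\big),$$
and its output satisfies
$$f(\hat x)-f^*\le8000\,nGR\left(1+\frac1{4000\sqrt n}\right)^{-(N-1)}.$$
\end{theorem}

\begin{proof}
Items (i)--(v) refer to Proposition~\ref{pr:barrier}. Since $\|y_{k+1}-y_k\|_{y_k}=\|w_k\|\le\omega$, item (i) shows that all the $y_k$ lie in $\operatorname{int}C$. We first note that
\begin{equation}\label{eq:norms}
\frac{\|w\|}{R}\le\|w\|_{y_k}\le\frac{3n\,2^N}{r}\|w\|,\qquad\forall~w\in\R^n.
\end{equation}
Indeed, for $w\ne0$ the points $y_k\pm w/\|w\|_{y_k}$ lie in $C\subset\Ball(0,R)$, which gives the first inequality. Applying (v) to the points $\pm rw/\|w\|$ gives $\|w\|_{y_1}\le3n\|w\|/r$. By (i), each iteration at most doubles the local norm, and the second inequality follows.

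By \eqref{eq:norms} and \eqref{eq:ippar}, we have $\|\tilde A_k(w)-y_k\|_{y_k}\le\omega+3\omega^3<1$ for $\|w\|\le\omega$. Hence the scheme is feasible. The entries of $y_k$ and $H_k^{-1/2}$ are at most $R$ in absolute value, and $\|q_k\|\le\sqrt n$ by (iv). It suffices to round the former to within $\zeta R/(2n)$ and the entries of $q_k$ to within $\zeta/n$, which gives the bound on $B$. The function $m_k$ varies by at most $2^N+\sqrt n$ on $\Ball(0,\omega)$, which gives the bound on $Q$.

Let $F_k:=\tau_kf+\Phi$, and let $x_k$ be its minimizer, so that $s_k:=-\nabla\Phi(x_k)/\tau_k\in\partial f(x_k)$. By (iii) and the rounding tolerances, for $\|w\|\le\omega$ we have
\begin{equation}\label{eq:model}
\big|m_k(w)-F_k(A_k(w))+\Phi(y_k)\big|\le\frac{\omega^3}{3(1-\omega)}+\tau_kG\zeta R+\zeta\omega\le\frac{\omega^3}{2}.
\end{equation}
We claim that
\begin{equation}\label{eq:track}
\|x_k-y_k\|_{y_k}\le\omega,\qquad k=1,\ldots,N.
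\end{equation}
We use twice the fact that $d\ge0$ and $d^2/(1+d)\le\omega d/4$ imply $d\le\omega/3$. For $d:=\|x_1-y_1\|_{y_1}$, item (ii), $\nabla\Phi(y_1)=0$ and \eqref{eq:norms} give
$$\frac{d^2}{1+d}\le-\tau_1\ip{s_1}{x_1-y_1}\le\tau_1GR\,d=\frac{\omega d}{4}.$$
Thus \eqref{eq:track} holds for $k=1$.

Assume that it holds for some $k<N$. Then $x_k\in A_k(\Ball(0,\omega))$, and \eqref{eq:model} gives $F_k(y_{k+1})\le F_k(x_k)+2\omega^3$. On the other hand, for $d:=\|y_{k+1}-x_k\|_{x_k}$, the subgradient inequality and (iii) give $F_k(y_{k+1})-F_k(x_k)\ge d-\ln(1+d)$. The right side is increasing in $d$ and exceeds $2\omega^3$ at $d=\omega/4$. Hence $\|y_{k+1}-x_k\|_{x_k}\le\omega/4$. Next, put $\Delta:=x_{k+1}-x_k$ and $d':=\|\Delta\|_{x_k}$. Since $\ip{s_{k+1}-s_k}{\Delta}\ge0$, items (ii) and (iv) give
$$\frac{d'^2}{1+d'}\le\ip{\nabla\Phi(x_{k+1})-\nabla\Phi(x_k)}{\Delta}\le\Big(\frac{\tau_{k+1}}{\tau_k}-1\Big)\ip{\nabla\Phi(x_k)}{\Delta}\le\frac{\omega d'}{4},$$
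so that $d'\le\omega/3$. By (i), $\|x_{k+1}-y_{k+1}\|_{y_{k+1}}\le(\omega/3+\omega/4)/(1-\omega/4)\le\omega$. This proves \eqref{eq:track}.

Finally, write $x_N=A_N(\bar w)$ with $\|\bar w\|\le\omega$. The inequality $m_N(w_N)\le m_N(\bar w)+\omega^3$ yields
$$\tau_N[f(\hat x)-f(x_N)]\le\tau_NG\zeta R+2\omega\|\tilde q_N\|+\omega^2/2+\omega^3\le n.$$
If $x^*$ solves \eqref{eq:P}, then $\tau_N[f(x_N)-f^*]\le\ip{\nabla\Phi(x_N)}{x^*-x_N}\le n$ by (iv). Therefore $f(\hat x)-f^*\le2n/\tau_N$, which is the desired bound.
\end{proof}

\subsection{The minimax error}
We can now combine the three bounds.

\begin{theorem}\label{th:main}
Let $r=R/n$. For every $\alpha\in(0,1/2)$ there are $\kappa>0$ and $n_0$, depending only on $\alpha$, such that the following holds for all $n\ge n_0$ and all integers $B,Q\in[n^5,2^{n^\kappa}]$.
\begin{itemize}
\item[(a)] If $1\le N\le n^{1/2-\alpha}$, then
$$(1-n^{-\kappa})\frac{GR}{\sqrt{N+1}}\le\mathcal E(N,B,Q)\le(1+n^{-\kappa})\frac{GR}{\sqrt{N+1}},$$
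and the upper bound is achieved by Algorithm~\ref{alg:sub}.
\item[(b)] If $N\ge n^{1/2+\alpha}$, then $\mathcal E(N,B,Q)\le GR\exp(-n^{\alpha/2})$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $h:=\lceil1/\alpha\rceil$, $\kappa:=\alpha/(2h+4)$ and $\delta:=n^{-\kappa}/2$. In case (a), we have $(N+1)^{2+1/h}\le8n^{1-3\alpha/2}$, and $\ell\le2n^\kappa$ for large $n$. Hence the right side of \eqref{eq:dim} is at most a constant depending on $\alpha$ times
$$n^{(2h+4)\kappa+1-3\alpha/2}=n^{1-\alpha/2}.$$
Thus \eqref{eq:dim} holds for large $n$. Since $(1-\delta)^2\ge1-n^{-\kappa}$, Theorem~\ref{th:lower} gives the lower bound. The upper bound is Theorem~\ref{th:sub} with $\gamma=n^{-\kappa}$, which needs $O(n\log n)$ bits per answer and at most $n$ evaluations.

For (b), run Algorithm~\ref{alg:ip} with $\lceil n^{1/2+\alpha}\rceil\le n$ calls. By Theorem~\ref{th:ip}, it needs $O(n^3)$ bits per answer and $O(n^4)$ evaluations. Its error is at most $8000\,nGR\exp(-(n^\alpha-1)/8000)$, which implies the statement for large $n$.
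\end{proof}

The same bounds determine the number of calls needed to reach a given accuracy.

\begin{corollary}\label{cor:calls}
In the setting of Theorem~\ref{th:main}, let $\epsilon>0$ be such that $\Gamma:=GR/\epsilon\in[2,\exp(n^{1/4})]$. Let $N(\epsilon)$ be the least $N\ge1$ with $\mathcal E(N,B,Q)\le\epsilon$. There is an absolute constant $c_0$ such that, for large $n$,
$$\min\left\{(1-n^{-\kappa})^2\Gamma^2-1,\ n^{1/2-\alpha}\right\}\le N(\epsilon)\le\min\left\{(1+n^{-\kappa})^2\Gamma^2,\ c_0\sqrt n\,\ln(n\Gamma)\right\}.$$
\end{corollary}

\begin{proof}
If $N(\epsilon)\le n^{1/2-\alpha}$, then Theorem~\ref{th:main}(a) gives $N(\epsilon)+1\ge(1-n^{-\kappa})^2\Gamma^2$. This proves the lower bound. By Theorem~\ref{th:ip}, Algorithm~\ref{alg:ip} reaches error $\epsilon$ within $c_0\sqrt n\ln(n\Gamma)$ calls. For large $n$ this number is at most $n$, so the budgets $B$ and $Q$ suffice. If the first term of the upper bound is the smaller one, apply Theorem~\ref{th:sub} with $\gamma=n^{-\kappa}$ and $N=\lfloor(1+\gamma)^2\Gamma^2\rfloor\le n$.
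\end{proof}

\section{Conclusions}\label{sec:concl}
Feasible inexact projections were proposed as a cheaper substitute for exact ones. We have shown that, in the worst case and within subexponential budgets, a feasible method gains nothing at leading order from any other access to the constraint set during its first $n^{1/2-\alpha}$ calls. Slightly beyond $\sqrt n$ calls, barrier information gives an error smaller than any inverse polynomial in $n$. Below this threshold, a general purpose feasible method can therefore be improved by making its inner procedure cheaper, but not by calling it appreciably less often.

Two questions remain open here. Our bounds locate the threshold only up to a factor $n^{o(1)}$, and we do not know whether this factor can be made polylogarithmic. Moreover, the lower bound is proved for $r\le R/n$, and it would be interesting to determine the minimax error jointly in $N$, $n$ and $R/r$ for sets with a larger inner ball.

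\end{document}
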